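# When Does Non-Negative Matrix Factorization Find Parts That Are Not Separable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Stodden's theorem on recovering parts by non-negative matrix factorization (NMF) assumes separability: each articulation of each part owns a pixel. We replace this by a rank condition. After the invariant region is removed, the articulations of each part need only be linearly independent on the pixels that this part alone occupies. For noiseless libraries in which all combinations of articulations occur at unit intensity, we show that every shortest factorization then breaks up into factorizations of single parts and of pairs of parts. For black-and-white libraries of this kind we obtain a necessary and sufficient condition: NMF finds the parts, up to sharing out the invariant region, exactly when each part is identifiable by itself and at most one part has just two articulations. The results cover parts that are neither separable nor sufficiently scattered.

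## 1 Introduction

Lee and Seung [9] proposed NMF as a method for learning the parts of an object from pictures of it. Donoho and Stodden [2] gave a model in which this proposal can be tested. An object has $P$ parts, each with $A$ articulations, and the library shows all $A^P$ combinations. Their theorem asserts that NMF recovers the $r=AP$ generators, provided each has a pixel that no other generator lights. This hypothesis, *separability*, fails for a limb so thick that each of its positions is covered by the neighboring ones.

Separability has since been relaxed, notably to the sufficiently scattered condition of Huang, Sidiropoulos and Swami [6]. There are also criteria based on zero patterns [8], on rigidity [7] and on minimizing volume [3], and criteria for recovering only some generators [4]. These results concern factorizations whose number of terms equals the rank of the data. A factorial library has rank $r-P+1$, so they do not apply to it once there are two parts. Two questions remain:

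- Without separability, *which* factorial libraries does NMF decompose correctly?
- When NMF fails, *how many parts* can a wrong factorization mix together?

We answer these for complete, noiseless libraries in which each part's articulations are linearly independent on its private pixels. At least $r$ terms are always needed, and a factorization with $r$ terms can mix parts only in disjoint pairs. A part with three or more articulations that is identifiable on its private pixels is recovered, whether or not the other parts are. If the parts and the invariant region have disjoint supports, this gives a necessary and sufficient condition that involves one part at a time. If the parts overlap and there is no invariant region, it gives one that involves two parts at a time, and we show that two are needed.

The closest earlier work is that of Pan and Doshi-Velez [11]. They observed that the theorem of [2] fails for $A=2$. Building on that theorem for $A>2$, they identified the sharing of an invariant region as the remaining ambiguity. Their analysis assumes separability. Our proof covers that case too and does not use the theorem of [2].

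There is also a connection with extended formulations. A library with disjoint parts is a *1-product* of matrices [1], and in the separable case our bound on the number of terms follows from the additivity of extension complexity for products with a simplex [5] or a pyramid [12]. Like those papers, we count the terms that are forced to vanish when one factor is held fixed. Non-negative rank is not additive over such products in general; see Liu [10], who credits the first counterexample to Shitov.

## 2 Non-Negative Matrix Factorization

Let $X$ be a non-negative matrix whose rows $\mathbf{x}(\omega)\in\mathbf{R}^p$, $\omega\in\Omega$, are images with $p$ pixels. A **factorization with $N$ terms** is a representation

$$\mathbf{x}(\omega)=\sum_{j=1}^N w_j(\omega)\,\phi_j,\qquad w_j\ge 0,\quad \phi_j\ge 0. \tag{1}$$

We call the $\phi_j\in\mathbf{R}^p$ *generators* and the $w_j:\Omega\to\mathbf{R}$ *coefficient functions*. Two factorizations count as the same if they differ by reordering the terms and by positive rescalings $(w_j,\phi_j)\mapsto(cw_j,\phi_j/c)$. The generators in (1) need not be independent or lie in any prescribed subspace.

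**Definition.** *A non-negative matrix of rank $s$ is* **identifiable** *if it has exactly one factorization with $s$ terms.*

This is the property studied in the full-rank literature. We will require it only of individual parts.

## 3 Geometric Interpretation of a Single Part

Let the $A$ articulations of one part be the linearly independent rows of a matrix $\Psi\ge0$. Each pixel is a column of $\Psi$, hence a point in the positive orthant of $\mathbf{R}^A$. A factorization with $A$ terms amounts to $A$ non-negative vectors whose cone contains these points. The standard basis $e_1,\dots,e_A$ is always a choice. Thus $\Psi$ is identifiable exactly when *no smaller simplicial cone inside the orthant contains its columns*.

Separability ensures this, since it puts every $e_a$ among the columns. By [2, Lemma 1], it is also enough that the cone of the columns contain

$$\mathcal{C}=\{y: y'\mathbf{1}\ge\sqrt{A-1}\,\|y\|\},\qquad\text{whose dual is}\qquad \mathcal{C}^*=\{\xi:\xi'\mathbf{1}\ge\|\xi\|\}.$$

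This containment is the first half of the sufficiently scattered condition.

With several parts a new difficulty appears. Each pixel is a sum of functions of single parts. But there are more terms than dimensions in the data, so the $w_j$ need not be such sums, and a competing factorization need not arise from a change of basis. Most of our work goes into controlling these interactions between parts.

## 4 An Example of Uniqueness Without Separability

Think of a thick limb turning about a joint through $A\ge4$ positions, indexed modulo $A$. Pixels near the tip are lit in two consecutive positions, and pixels nearer the joint in three. The columns of $\Psi$ are

$$e_a+e_{a+1},\qquad e_a+e_{a+1}+e_{a+2},\qquad a=1,\dots,A. \tag{2}$$

**Lemma 1.** *This matrix has rank $A$ and is identifiable. It is not separable, and the cone of its columns does not contain $\mathcal{C}$.*

**Proof.** Differences of the vectors (2) give every $e_a$, so the rank is $A$. Suppose that the cone of $b_1,\dots,b_A\ge0$ contains the vectors (2). Let $U$ be the set of $a$ for which no $b_j$ is a positive multiple of $e_a$. For each pair $\{a,a+1\}$ meeting $U$, some $b_j$ has exactly that pair as its support. So at most $|U|$ such pairs meet $U$, which forces $U$ to be empty or everything.

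If $U$ is everything, there is exactly one $b_j$ for each pair, and it must be a multiple of $e_a+e_{a+1}$. Since $A\ge4$, the vector $e_1+e_2+e_3$ would then be a combination of $e_1+e_2$ and $e_2+e_3$, which it is not. So $U$ is empty and $\Psi$ is identifiable.

No column has only one nonzero entry, so $\Psi$ is not separable. Finally, $\xi=e_1-e_2+e_3$ is non-negative on all the vectors (2), while $\xi'\mathbf{1}=1<\|\xi\|$. Hence $\xi$ is negative somewhere on $\mathcal{C}$. QED

## 5 Uniqueness for Factorial Articulation Families

There are $P\ge2$ parts, and part $q$ has $A_q\ge2$ articulations. Put $r=\sum_qA_q$, and $r_B=\sum_{q\in B}A_q$ for a set $B$ of parts.

**Definition.** An **Independent Factorial Articulation Family** is a library obeying three rules.

**[F1]** *Generative Model.* Every image has the form

$$\mathbf{x}=\tau+\sum_{q=1}^P\psi_{q,a_q},\qquad \tau\ge0,\quad\psi_{q,a}\ge0,$$

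where $\min_a\psi_{q,a}(k)=0$ for every part $q$ and pixel $k$. We call $\tau$ the invariant region.

**[F2]** *Independence on Private Pixels.* Let $K_q$ be the set of pixels at which $\tau$ and all articulations of the other parts vanish. The restrictions of $\psi_{q,1},\dots,\psi_{q,A_q}$ to $K_q$ are linearly independent.

**[F3]** *Complete Factorial Sampling.* The library consists of all $\prod_qA_q$ such images.

The condition on minima in [F1] is a normalization, since the minima can be moved into $\tau$. Parts appear with coefficient one, as they do in the proof and the example of [2]. Separability says that the matrix in [F2] contains an identity matrix, so every separable library of this form obeys our rules.

Write $\Psi_q$ for the matrix with rows $\psi_{q,a}$, and $\Psi_q[K_q]$ for its restriction to the private pixels $K_q$. Whenever $\tau=\sum_q\tau_q$ with $\tau_q\ge0$, the vectors

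$$\psi_{q,a}+\tau_q \tag{3}$$

are the generators of a factorization with $r$ terms. We say that **NMF finds the parts** if every factorization with $r$ terms is of this form. The vectors (3) are linearly independent, so they determine their coefficients. For $\tau=0$, finding the parts therefore means that the factorization is unique.

**Theorem 1.** *Let $X$ obey* **[F1]**–**[F3]**.

*(a) Every factorization of $X$ has at least $r$ terms.*

*(b) Given a factorization with $r$ terms, the parts can be partitioned into blocks $B$ of size one or two, with the following property. There are vectors $\tau_B\ge0$ summing to $\tau$, and a partition of the generators into groups of sizes $r_B$, such that the cone of the group for $B$ contains all the images $\tau_B+\sum_{q\in B}\psi_{q,a_q}$.*

*(c) The blocks can be chosen so that every part with $A_q\ge3$ and $\Psi_q[K_q]$ identifiable is a block by itself. If $B=\{q\}$ is a block and $\Psi_q[K_q]$ is identifiable, the generators of its group are the $\psi_{q,a}+\tau_B$, up to order and scale.*

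**Corollary.** *Let $X$ obey* **[F1]**–**[F3]**.

*(i) Suppose that every $\Psi_q[K_q]$ is identifiable. Then NMF finds the parts if and only if at most one part has $A_q=2$.*

*(ii) Suppose that the parts and $\tau$ occupy pairwise disjoint sets of pixels, as they must if all pixel values are $0$ or $1$. Then NMF finds the parts if and only if every $\Psi_q$ is identifiable and at most one part has $A_q=2$.*

*(iii) Suppose that $\tau=0$. Then NMF finds the parts of $X$ if and only if it does so for each two-part library $\{\psi_{q,a}+\psi_{q',b}\}_{a,b}$.*

The same argument allows parts to be *blended*, as in motion blur. Let part $q$ have a finite set $\Omega_q$ of states, and let it contribute

$$\mathbf{x}_q(\omega_q)=\sum_a\Lambda_q(\omega_q,a)\,\psi_{q,a}$$

in state $\omega_q$. Here $\Lambda_q\ge0$ has rank $A_q$ and its rows sum to one. Neither $\Lambda_q$ nor $\Psi_q$ need contain an identity matrix.

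**Theorem 2.** *Let $X$ consist of the images $\tau+\sum_q\mathbf{x}_q(\omega_q)$ for all combinations of states, with $\tau,\psi_{q,a}\ge0$. Assume* **[F2]**, *and assume that $\min_{\omega_q}\mathbf{x}_q(\omega_q)(k)=0$ for all $q$ and $k$. Then Theorem 1 holds with the following changes. In (b), the images are $\tau_B+\sum_{q\in B}\mathbf{x}_q(\omega_q)$. In (c), identifiability is required of $\Lambda_q\Psi_q[K_q]$, and "$A_q\ge3$" becomes "two unequal rows of $\Lambda_q$ have a zero in the same column".*

Theorem 1 is the case $\Lambda_q=I$.

## 6 Proof of Theorems 1 and 2

We work in the setting of Theorem 2, on the grid $\Omega=\prod_q\Omega_q$. Throughout, $K_q$ may be any set of private pixels on which [F2] holds. Fix a factorization (1), and discard any term with $w_j\equiv0$.

### 6.1 Counting terms

A *subgrid* is obtained by fixing some of the coordinates $\omega_q$. The other parts are *free*. A *$q$-slice* is a subgrid in which only $\omega_q$ is fixed. A function on a subgrid is *additive* if it is a constant plus a sum of functions of single free coordinates.

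**Lemma 2.** *Let $f$ be additive on a subgrid $G$ in which $q$ is free. If $f$ vanishes where $G$ meets some $q$-slice, then $f$ depends only on $\omega_q$. If it also vanishes where $G$ meets some $q'$-slice, for another free part $q'$, then $f=0$.*

**Proof.** The first hypothesis forces the summands belonging to the other coordinates to be constant. On the intersection of $G$ with a $q'$-slice, $\omega_q$ takes every value. QED

For $g\in\mathbf{R}^N$ put $Tg=\sum_jg(j)w_j$. Pixel $k$, viewed as a function on $\Omega$, is $Tc_k$, where $c_k=(\phi_j(k))_{j=1}^N$. Define

$$S_q=\{j: w_j\text{ vanishes on some }q\text{-slice}\}.$$

A pixel $k\in K_q$ depends only on $\omega_q$ and vanishes on some $q$-slice. By non-negativity,

$$\text{for } k\in K_q,\text{ all the }w_j\text{ with }c_k(j)>0\text{ vanish on one common }q\text{-slice}. \tag{4}$$

The matrix $\Lambda_q\Psi_q[K_q]$ has rank $A_q$. Choose $A_q$ pixels in $K_q$ that are linearly independent as functions, and let $H_q\subset\mathbf{R}^N$ be the span of their vectors $c_k$. Then $\dim H_q=A_q$, the vectors of $H_q$ are supported on $S_q$, and $T$ maps $H_q$ injectively into the functions of $\omega_q$.

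A *relation* is a tuple $g=(g_1,\dots,g_P)$ with $g_q\in H_q$ and $\sum_qg_q=0$. Since $\sum_qTg_q=0$, each $Tg_q$ is constant. By injectivity, this constant is nonzero when $g_q\ne0$, and the $q$-th components of all relations lie in a space of dimension at most one.

To a subgrid $G$ we attach two numbers:

- $\nu(G)$ is the dimension of the space of relations with $g_q=0$ for every fixed part $q$.
- $d(G)$ is the dimension of $Z(G)$, the span of the restrictions $w_j|_G$ modulo the additive functions on $G$.

Fixing one more part lowers $\nu(G)$ by at most one. For $G'\subset G$, restriction maps $Z(G)$ onto $Z(G')$. When $G=\Omega$ we write $\nu$, $d$ and $Z$, and we write $[w]$ for the class of $w$ in $Z$.

**Lemma 3.** *$d(G)\ge\nu(G)$ for every subgrid $G$.*

**Proof.** We use induction on the number of free parts. There is nothing to prove if $\nu(G)=0$, which includes the case of no free parts. Otherwise take a nonzero relation $g$ counted by $\nu(G)$, and a part $q$ with $g_q\ne0$. As $Tg_q$ is a nonzero constant, some $j$ has $g_q(j)\ne0$ and $w_j|_G\ne0$. As $\sum_sg_s(j)=0$, another free part $q'$ has $g_{q'}(j)\ne0$. Thus $j\in S_q\cap S_{q'}$, and by Lemma 2, $w_j$ is not additive on $G$.

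Let $G'$ be the intersection of $G$ with a $q$-slice on which $w_j$ vanishes. Restriction to $G'$ kills a nonzero element of $Z(G)$, so

$$d(G)\ge d(G')+1\ge\nu(G')+1\ge\nu(G).\qquad\text{QED}$$

**Lemma 4.** *We have $N\ge r$. If $N=r$, then:*

1. *$d=\nu$;*
2. *$Tg$ is additive only if $g\in\sum_qH_q$;*
3. *every term belongs to some $S_q$;*
4. *the classes $[w_j]$ of the terms vanishing on a given slice span a space of dimension at most one.*

**Proof.** The map $g\mapsto[Tg]$ takes $\mathbf{R}^N$ onto $Z$. Its kernel contains $\sum_qH_q$, which has dimension $r-\nu$. So by Lemma 3,

$$N\ge r-\nu+d\ge r. \tag{5}$$

Equality gives statements 1 and 2. The proof of (5) used only the private pixels, and these are reproduced by the terms in $\bigcup_qS_q$ alone. So there are at least $r$ such terms, which gives statement 3. For a slice $G$ we have $d(G)\ge\nu(G)\ge\nu-1=d-1$. The kernel of $Z\to Z(G)$ therefore has dimension at most one, which gives statement 4. QED

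This proves (a). It also shows that no term was discarded from a factorization with $r$ terms.

### 6.2 Parts interact only in pairs

From now on $N=r$. For a one-dimensional subspace, or *line*, $\ell\subset Z$, let $J_\ell$ be the set of terms with $0\ne[w_j]\in\ell$. These sets partition the non-additive terms. If one term of $J_\ell$ vanishes on a subgrid, then all terms of $J_\ell$ are additive there. For $g\in\mathbf{R}^N$, let $g^\ell$ agree with $g$ on $J_\ell$ and vanish elsewhere.

If $g\in H_q$, then $Tg^\ell$ depends only on $\omega_q$. It suffices to check this for $g=c_k$ with $k\in K_q$. By (4) and Lemma 2, the additive terms in the support of $c_k$ depend only on $\omega_q$. So the sum of the remaining terms does too. By (4) and Lemma 4(4), those remaining terms all lie in a single $J_\ell$.

Now let $g$ be a relation. A term in the support of $g_q$ is also in the support of another component, so it is non-additive by Lemma 2. Hence $g_q=\sum_\ell g_q^\ell$. Also $\sum_qg_q^\ell=0$ for each $\ell$, so every $Tg_q^\ell$ is constant. Call $\ell$ *active* if this constant is nonzero for some relation $g$ and some part $q$.

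**Lemma 5.** *If $\ell$ is active, then $J_\ell$ meets $S_q$ for exactly two parts, say $q$ and $q'$. Moreover, there is a term $z_\ell=w_j$, with $j\in J_\ell\cap S_q\cap S_{q'}$, that is non-additive on every subgrid in which both $q$ and $q'$ are free.*

**Proof.** Take $g$ and $q$ with $Tg_q^\ell\ne0$. Then $J_\ell$ meets $S_q$. Since $\sum_sg_s^\ell=0$, it also meets $S_{q'}$ for some $q'\ne q$. Let $G$ be a $q'$-slice on which a term of $J_\ell$ vanishes. All terms of $J_\ell$ are additive on $G$.

Since $Tg_q^\ell$ is a nonzero constant, some $j$ in the support of $g_q^\ell$ has $w_j|_G\ne0$. This $j$ lies in $S_q\cap S_s$ for some $s\ne q$. Lemma 2, applied on $G$, shows that $s=q'$ and that $w_j|_G$ is a nonzero function of $\omega_q$ alone. Put $z_\ell=w_j$.

A subgrid with $q$ and $q'$ free meets $G$ in a set on which $\omega_q$ takes every value. So $z_\ell$ is nonzero on that subgrid, and by Lemma 2 it is not additive there. If $J_\ell$ met $S_s$ for a third part $s$, then $z_\ell$ would be additive on an $s$-slice, which we have just excluded. QED

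**Lemma 6.** *There are active lines $\ell_1,\dots,\ell_d$, with pairwise disjoint pairs of parts $B_1,\dots,B_d$, such that $Z=\ell_1\oplus\dots\oplus\ell_d$. If $j\in S_q$ and $w_j$ is non-additive, then $q\in B_i$ and $j\in J_{\ell_i}$ for some $i$.*

**Proof.** Form a graph on the parts, in which each active line joins its pair. Let $m$ be the number of components that contain an edge.

We first show that $\nu\le m$. If $g_q\ne0$ in a relation, then some $Tg_q^\ell$ is nonzero, so $q$ is not isolated. Next consider an active line $\ell$ with pair $\{q,q'\}$. A relation $g$ that makes it active has $g_q^\ell=-g_{q'}^\ell\ne0$. Any other relation $\tilde g$ has $\tilde g_q=\beta g_q$ and $\tilde g_{q'}=\beta'g_{q'}$ for some scalars, and $\tilde g_q^\ell+\tilde g_{q'}^\ell=0$ gives $\beta=\beta'$. So a relation that vanishes at one end of an edge vanishes at the other. A relation that vanishes at one chosen vertex of each of the $m$ components is therefore zero. Hence $\nu\le m$.

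Choose an edge from each of these components. This gives lines $\ell_i$, disjoint pairs $B_i$ and functions $z_i=z_{\ell_i}$, for $i=1,\dots,m$. Suppose that $\sum_i\beta_iz_i$ is additive, and choose an index $i$. For each $i'\ne i$, fix one member of $B_{i'}$ at a state that makes $z_{i'}$ vanish. On the resulting subgrid $\beta_iz_i$ is additive and both members of $B_i$ are free, so $\beta_i=0$ by Lemma 5. The $[z_i]$ are thus independent. Since $m\le d=\nu\le m$, they form a basis of $Z$.

Finally let $j\in S_q$, and write $[w_j]=\sum_i\beta_i[z_i]$. Choose an index $i$ with $q\notin B_i$. Fix $\omega_q$ so that $w_j$ vanishes. For each $i'\ne i$, fix a member of $B_{i'}$ other than $q$ so that $z_{i'}$ vanishes. As before, $\beta_i=0$. So only a pair containing $q$ can have $\beta_i\ne0$. QED

**Proof of (b).** The blocks are the pairs $B_i$ and the remaining single parts. Put $S_B=\bigcup_{q\in B}S_q$. These sets cover all terms by Lemma 4(3). They are disjoint: a term in $S_q\cap S_{q'}$ with $q\ne q'$ is non-additive, and Lemma 6 then puts $q$ and $q'$ in the same pair.

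Fix any pixel $k$, private or not, and put

$$F_B=\sum_{j\in S_B}\phi_j(k)\,w_j.$$

We claim that $F_B$ depends only on the coordinates in $B$. If $B$ is a single part, its terms are additive by Lemma 6, and Lemma 2 applies.

Now let $B=B_i=\{q,q'\}$. We have $[F_{B_i}]\in\ell_i$ for each $i$, and the sum of all the $F_B$ is additive. As the lines are independent, $F_B$ is additive. Let $G$ be a $q$-slice and $G'$ a $q'$-slice on which $z_i$ vanishes. Every term of $S_B$ is additive on both. By Lemma 2, the terms of $S_{q'}$ depend only on $\omega_{q'}$ on $G$, and the terms of $S_q$ depend only on $\omega_q$ on $G'$. So $F_B$ is constant on $G\cap G'$. Being additive, it depends only on $\omega_q$ and $\omega_{q'}$, as claimed.

The functions $F_B-\sum_{q\in B}\mathbf{x}_q(\omega_q)(k)$ depend on disjoint sets of coordinates and sum to $\tau(k)$. So each is a constant $\tau_B(k)$. Evaluating at states where all the $\mathbf{x}_q(\omega_q)(k)$ vanish shows that $\tau_B(k)\ge0$. Thus

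$$\sum_{j\in S_B}w_j(\omega)\,\phi_j=\tau_B+\sum_{q\in B}\mathbf{x}_q(\omega_q).$$

Fixing the coordinates outside $B$ gives a factorization of the library on the right. That library satisfies our hypotheses with the same sets $K_q$. So $|S_B|\ge r_B$, by (a) for a pair and by rank for a single part. Both sides sum to $r$ over the blocks, so $|S_B|=r_B$. QED

### 6.3 An identifiable part cannot be paired

If $P=2$, then $d=\nu\le1$. When $d=0$, the proof of (b) gives two single blocks. The other case is settled as follows.

**Lemma 7.** *Let $P=2$, $N=r$ and $d=1$, and suppose that $M=\Lambda_1\Psi_1[K_1]$ is identifiable. Then any two rows of $\Lambda_1$ with a zero in the same column are equal.*

**Proof.** Let $\zeta$ span $Z$. Rescale the non-additive terms so that $[w_j]=\epsilon_j\zeta$ with $\epsilon_j=\pm1$. Since $\nu=1$, the space $H_1\cap H_2$ is spanned by a vector $h$ with $Th=1$.

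*Step 1: a description of $H_1$.* Divide the non-additive terms of $S_1$ into *1-classes*, putting $i$ and $j$ together when $\epsilon_iw_i-\epsilon_jw_j$ depends only on $\omega_1$. By Lemma 2, non-additive terms that vanish on a common 1-slice lie in one class. We claim that

$$H_1=\Big\{g\text{ supported on }S_1:\ \sum_{j\in C}\epsilon_jg(j)=0\text{ for every 1-class }C\Big\}. \tag{6}$$

For $k\in K_1$, the non-additive terms in the support of $c_k$ lie in one class by (4), and $Tc_k$ is additive. So $c_k$ belongs to the right side, and hence so does all of $H_1$.

Conversely, let $g$ belong to the right side. The contribution to $Tg$ of each class, and of each additive term, depends only on $\omega_1$. By Lemma 4(2), $g=g_1+g_2$ with $g_q\in H_q$. Then $Tg_2$ depends only on $\omega_1$ and only on $\omega_2$, so it is constant. Hence $g_2$ is a multiple of $h$, and $g\in H_1$. This proves (6). The same description holds for $H_2$, with 2-classes.

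*Step 2: a graph with one cycle.* Let there be $m_q$ classes on side $q$. By (6), $A_q=|S_q|-m_q$. Since $|S_1\cup S_2|=A_1+A_2$, we get $|S_1\cap S_2|=m_1+m_2$.

Form a bipartite multigraph whose vertices are the classes. Each $j\in S_1\cap S_2$ is non-additive, and we regard it as an edge directed from its 1-class to its 2-class. By (6), the map $g\mapsto(\epsilon_jg(j))_j$ identifies $H_1\cap H_2$ with the space of circulations on this graph. There are as many edges as vertices, so the dimension of that space is the number of components. Since this dimension is one, the graph is connected and has exactly one cycle. The support of $h$ is the set of edges of that cycle.

*Step 3: factorizations of the first part.* In each 1-class $C$ choose an edge $j_C$, which is possible by connectedness. Choose a state $b_C\in\Omega_2$ with $w_{j_C}(\cdot,b_C)=0$. For $k\in K_1$, the contribution of $C$ to $Tc_k$ depends only on $\omega_1$, so we may evaluate it at $\omega_2=b_C$. This gives

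$$M(\omega_1,k)=\sum_{\substack{j\in S_1\\ w_j\text{ additive}}}w_j(\omega_1)\,\phi_j(k)+\sum_C\ \sum_{j\in C\setminus\{j_C\}}w_j(\omega_1,b_C)\,\phi_j(k). \tag{7}$$

This is a non-negative factorization of $M$ with $|S_1|-m_1=A_1$ terms. By identifiability, *for every choice of the $j_C$*, its generators are the rows of $\Psi_1[K_1]$ and its coefficient functions are the columns of $\Lambda_1$, up to order and scale.

*Step 4: the classes on the cycle.* Let $C$ be a 1-class on the cycle, with cycle edges $j$ and $j'$. Compare the choices $j_C=j$ and $j_C=j'$, keeping the other choices fixed. The two lists of generators in (7) differ in only one member, so $\phi_j=\mu\phi_{j'}$ on $K_1$ for some $\mu>0$. Hence $g(j)=\mu g(j')$ for all $g\in H_1$.

If $C$ had a third member $i$, then $\epsilon_je_j-\epsilon_ie_i$ would lie in $H_1$ by (6) and would violate this equation. So $C=\{j,j'\}$. Applying the equation to $\epsilon_je_j-\epsilon_{j'}e_{j'}$ gives $\epsilon_j=-\epsilon_{j'}$ and $\mu=1$. Therefore $e_j+e_{j'}\in H_1$, and

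$$u_C=w_j+w_{j'}$$

depends only on $\omega_1$. With the choice $j_C=j$, it equals the coefficient function $w_{j'}(\cdot,b_C)$ of (7).

So the $u_C$, for the 1-classes on the cycle, are positive multiples of distinct columns of $\Lambda_1$. Because $h(j)=h(j')$ in each such class, $1=Th$ is a linear combination of the $u_C$. But the columns of $\Lambda_1$ are independent and sum to $1$. Hence every column is a multiple of some $u_C$.

*Step 5: conclusion.* Suppose that rows $a$ and $a'$ of $\Lambda_1$ vanish in the same column. Then $u_C(a)=u_C(a')=0$ for some $C$ on the cycle. By non-negativity, a term $j\in C$ has $w_j(a,\cdot)=w_j(a',\cdot)=0$.

For any edge $i$, the function $w_i$ differs from $\pm w_j$ by an additive function. So $w_i(a,\cdot)-w_i(a',\cdot)$ is constant. The constant is zero, because $w_i$ vanishes on a 2-slice. All the functions $u_C$ therefore agree at $a$ and $a'$, and the two rows are equal. QED

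**Proof of (c).** Suppose that a block of size two contains a part satisfying both hypotheses of (c). Apply the preceding analysis to the factorization of that block's library. Lemma 7 excludes $d=1$, so $d=0$ and the block splits into two single blocks.

Now let $B=\{q\}$, with $\Lambda_q\Psi_q[K_q]$ identifiable. Since $\tau_B$ vanishes on $K_q$, restricting the block's factorization to $K_q$ gives a factorization of this matrix with $A_q$ terms. After reordering and rescaling, its coefficient matrix is $\Lambda_q$. The rows of $\Lambda_q$ sum to one, so on all pixels

$$\sum_a\Lambda_q(\omega_q,a)\,\phi_a=\sum_a\Lambda_q(\omega_q,a)\,(\psi_{q,a}+\tau_B).$$

The columns of $\Lambda_q$ are independent, so $\phi_a=\psi_{q,a}+\tau_B$. QED

### 6.4 Proof of the Corollary

(i) If at most one part has $A_q=2$, then by (c) all other parts form single blocks, and so that part does too. By (c) again, the generators have the form (3). Conversely, suppose that $A_1=A_2=2$. Take the four vectors $\tau+\psi_{1,a}+\psi_{2,b}$ together with the articulations of the other parts; this is the obstruction noted in [11]. These $r$ vectors generate the library. The first four are nonzero on both $K_1$ and $K_2$, unlike any vector (3).

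(ii) Suppose first that all pixel values are $0$ or $1$. By [F1] and [F3], $\tau(k)$ and each $\tau(k)+\psi_{q,a}(k)$ occur as values of pixel $k$, and the largest value is $\tau(k)+\sum_q\max_a\psi_{q,a}(k)$. The summands here are non-negative integers, so at most one is nonzero. Thus the supports are disjoint.

With disjoint supports, $\Psi_q$ and $\Psi_q[K_q]$ differ only by zero columns. In view of (i), it remains to show that identifiability is necessary. Suppose that $\Psi_q$ has a second factorization with $A_q$ terms. Its coefficient matrix is invertible, so its generators vanish outside $K_q$, and they are not the $\psi_{q,a}$ up to order and scale. Adjoin the articulations of the other parts, adding $\tau$ to those of one of them. This gives a factorization of $X$ with $r$ terms, and restriction to $K_q$ shows that it is not of the form (3).

(iii) A wrong factorization of a two-part library extends to a wrong factorization of $X$, by adjoining the articulations of the other parts. Conversely, suppose that NMF finds the parts of every two-part library, and apply (b). Each block of size two has the correct generators. So does each single block, as we see by adjoining the articulations of any other part. QED

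## 7 Verification on Two Libraries

Both of the following libraries can be checked by hand.

**A thick swimmer.** Take a torso and four disjoint limbs, each with the pixel pattern (2) for $A=4$. The library has 256 black-and-white images and rank 13. No articulation owns a pixel, and no limb is sufficiently scattered. By Lemma 1, Theorem 1 and the Corollary, 16 terms are needed, and every factorization with 16 terms consists of the 16 limb positions. The only freedom is the division of the torso among the limbs, with all four positions of a limb receiving the same share.

**Two overlapping parts.** Use nine pixels, in three groups of three. Let $\tau=0$ and

$$\psi_{1,a}=(\mathbf{1}-e_a,\ 0,\ e_a),\qquad\psi_{2,b}=(0,\ \mathbf{1}-e_b,\ e_b),\qquad a,b\in\{1,2,3\}.$$

Rules [F1]–[F3] hold. Each $\Psi_q$ contains an identity matrix on the shared pixels, so each part is identifiable by itself. Now consider the six vectors $\phi_{ilm}=(e_i,e_l,e_m)$, where $(i,l,m)$ runs over the permutations of $(1,2,3)$. For any permutation $(a,b,t)$,

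$$\psi_{1,a}+\psi_{2,a}=\phi_{bta}+\phi_{tba},\qquad\psi_{1,a}+\psi_{2,b}=\phi_{bta}+\phi_{tab}.$$

These identities cover all nine images. They give a second factorization with $r=6$ terms, in which every generator mixes the two parts. So blocks of size two do occur with three articulations, identifiability in Theorem 1(c) must be tested on the private pixels, and the pairs in Corollary (iii) cannot be replaced by single parts.

## References

[1] M. Aprile, M. Conforti, Y. Faenza, S. Fiorini, T. Huynh, and M. Macchia. Recognizing Cartesian products of matrices and polytopes. arXiv:2002.02264, 2020.

[2] D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In *Advances in Neural Information Processing Systems 16*, 1141–1148, 2003.

[3] X. Fu, K. Huang, and N. D. Sidiropoulos. On identifiability of nonnegative matrix factorization. arXiv:1709.00614, 2017.

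[4] N. Gillis and R. Rajkó. Partial identifiability for nonnegative matrix factorization. *SIAM Journal on Matrix Analysis and Applications*, 44(1):27–52, 2023.

[5] F. Grande, A. Padrol, and R. Sanyal. Extension complexity and realization spaces of hypersimplices. arXiv:1601.02416, 2016.

[6] K. Huang, N. D. Sidiropoulos, and A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Transactions on Signal Processing*, 62(1):211–224, 2014.

[7] R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. arXiv:1902.02868, 2019.

[8] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, and S. H. Jensen. Theorems on positive data: on the uniqueness of NMF. *Computational Intelligence and Neuroscience*, article 764206, 2008.

[9] D. Lee and S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature*, 401:788–791, 1999.

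[10] M. Liu. Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631, 2026.

[11] W. Pan and F. Doshi-Velez. A characterization of the non-uniqueness of nonnegative matrix factorizations. arXiv:1604.00653, 2016.

[12] H. R. Tiwary, S. Weltge, and R. Zenklusen. Extension complexities of Cartesian products involving a pyramid. arXiv:1702.01959, 2017.
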